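# The Parallel Time of Learning: Gradient Methods Are Optimal Unless Every Computation Parallelizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel training spreads gradient computations over many workers, but the number of stages that must run one after another remains polynomial in the inverse accuracy $1/\varepsilon$. The matching lower bounds hide the objective behind an oracle, so they do not apply to workers that can read their model and data. We determine the parallel time of learning without this restriction. We prove that exactly one of the following holds, for algorithms with up to quasi-polynomial work:

1. The optimal parallel time is $\varepsilon^{-1+o(1)}$ for reaching $\|\nabla f\|^2\le\varepsilon$ on smooth non-convex objectives, and $\varepsilon^{-1/2+o(1)}$ for nonnegative least squares, up to polylogarithmic factors in the input size. These are the rates of gradient descent and of Nesterov's method.
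2. Every circuit of depth $D$ can be evaluated in parallel time $D^{a}$ for every $a>0$, up to the same factors.

We also prove that training a support vector machine, fitting a logistic regression and solving a matrix game are P-complete at inverse-polynomial accuracy.

## 1 Introduction

Learning algorithms tolerate a great deal of inconsistency among parallel workers. SGD still converges when workers share memory without locks [2] or average only with their neighbors [3]. The MixML framework of Lu, Nash and De Sa [1] explains these results through one parameter, the mixing time $t_{\rm mix}$ of the communication protocol. For smooth non-convex objectives it bounds the average squared gradient norm after $T$ updates by $O(1/\sqrt T+t_{\rm mix}/T)$.

More workers reduce the first term. The second term asks for order $1/\varepsilon$ consecutive mixing times, however many workers there are. For smooth convex objectives, acceleration reduces the number of stages to order $1/\sqrt\varepsilon$ [5, 7]. Existing theory does not say whether these stages are needed, for three reasons:

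1. The matching lower bounds assume that workers see the objective only through an oracle. Such bounds can be misleading. Least squares is the classical hard case for gradient oracles, yet linear algebra solves it in polylogarithmic parallel time.
2. Information-theoretic arguments cannot help once the data sit in shared memory, because nothing is hidden from any worker.
3. Classical P-completeness results need exact feasibility or exponentially small error. They leave room for parallel time polylogarithmic in $1/\varepsilon$.

This leaves the following question: *how much of the sequential cost of learning can be removed by any algorithm, on any parallel system?*

We show that no polynomial factor can be removed unless all computation can be parallelized. The reason is that learning problems simulate general computation at almost no loss. Up to logarithmic factors, a circuit of depth $D$ becomes an instance that a gradient method solves in $D$ steps. A faster learner would therefore speed up every circuit, including its own, and this speedup compounds.

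Our contributions are as follows.

- We measure parallel time in a way that is independent of the protocol, and show that the best general speedup obeys a zero-one law. (Section 3)
- We give three reductions from circuit evaluation to learning. Two preserve depth up to logarithmic factors. The third produces a linear program of polynomial size with polynomial conditioning. (Section 4)
- We determine the optimal exponents for smooth non-convex optimization and for nonnegative least squares. This gives a lower bound on the number of mixing times for every algorithm. (Section 5.1)
- We prove P-completeness of large-margin classification, logistic regression and matrix games at inverse-polynomial accuracy. (Section 5.2)

## 2 Related Work

**Parallel Learning and Oracle Lower Bounds.** Unified analyses of weak consistency include [1, 4], and recent accelerated decentralized rates appear in [6]. Lower bounds are known for parallel queries [8], stationary points [9], dependency graphs and intermittent communication [10, 11], and decentralized networks [12, 13, 14]. All of them restrict access to the objective. Bounds on communicated bits [15] concern data that are split among machines, and do not limit shared-memory algorithms.

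**Computational Hardness.** Circuit evaluation and linear programming are P-complete [16, 17]. So is approximating a linear program subject to exact feasibility [18]. Vitter and Lin [19] used linear programming to obtain hardness of learning halfspaces in parallel. In these reductions an error can double at every gate, so the margin can be exponentially small.

Long and Servedio [20] asked whether halfspaces of margin $\gamma$ can be learned in parallel time polylogarithmic in $1/\gamma$, and proved a lower bound for boosting. Theorem 2 rules this out for learners that must return a separating halfspace, unless P = NC. Their question for arbitrary hypotheses at constant error is not settled here.

Reductions that preserve depth exponents were studied by Condon [21]. Amplification arguments for circuit evaluation appear in [22].

**Proof Techniques.** Our non-convex construction combines the chain of Carmon et al. [9] with locally verifiable paths, in the spirit of [23]. Our convex construction uses the layered sum-check protocol [24, 25] inside a Sherali–Adams relaxation [26]. Its layer-by-layer induction follows the no-signaling proofs of Kalai, Raz and Rothblum [27], which were applied to linear programming in [28].

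Hardness at inverse-polynomial accuracy under *quasi-polynomial* reductions can be extracted from [27] or from earlier proof systems [29, 30]. To our knowledge, neither the sharp exponent nor a polynomial-size reduction was known. The log-space verifier of [25] evaluates polynomially long messages at points the prover must not know in advance, and we do not see how to obtain a polynomial-size linear program from it.

Locating a disagreement between two computations is the idea behind refereed games [30], and we use noisy binary search [31] for this purpose. Our new ingredients are the Euclidean error accounting in Lemma 3 and the two-search symmetry argument in Lemma 4.

## 3 Modeling Parallel Time

### 3.1 Characterizing Algorithms

We model a parallel algorithm as a uniform family of Boolean circuits of fan-in two. Its *work* is the number of gates. Its *depth*, or parallel time, is the length of the longest path. Any gate may read any earlier gate, so communication is free.

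Let $N$ be the input length, plus $1/\varepsilon$ when there is an accuracy parameter. We take $\varepsilon$ to be a power of two. The notation $\tilde O$ hides factors polynomial in $\log N$. An algorithm is *efficient* if it has work $2^{\tilde O(1)}$ and its circuits can be generated in space $\tilde O(1)$. This includes the usual polynomial-work algorithms, and it is closed under composition.

One may take all algorithms to be deterministic, or all to be randomized with success probability $2/3$. Our results hold under either convention.

In MixML, $t_{\rm mix}$ is the number of computation events over which communication halves the distance to consensus. Call $t_{\rm mix}$ consecutive computation events, together with the communication between them, a *window*. If every window can be executed in depth $s$, then

$$\text{depth}\le s\,\lceil T/t_{\rm mix}\rceil. \tag{1}$$

Any preprocessing or postprocessing counts toward the first or last window.

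Our benchmark is *circuit evaluation*: given a circuit of depth at most $D$ whose inputs are constants, compute its output. Define

$$\alpha=\inf\{a\ge0:\ \text{some efficient algorithm evaluates circuits in depth }\tilde O(D^a)\}.$$

**Lemma 1.** *Either $\alpha=1$ or $\alpha=0$.*

If $\alpha=0$, every problem in P has efficient algorithms of depth $O(N^a)$ for every $a>0$. So the following assumption implies $\alpha=1$.

**Assumption 1** (Some computation is sequential). *There are a language in P and a constant $a>0$ such that no efficient algorithm of depth $O(N^a)$ decides the language.*

Assumptions of this kind underlie time-lock puzzles [32].

### 3.2 Characterizing Learning Problems

The first problem is the setting of MixML, with the code of the gradient given to the algorithm.

**Problem 1** (Stationary point). A function $f:\mathbb R^d\to\mathbb R$ has a 1-Lipschitz gradient and satisfies $f(0)-\inf f\le1$. Let $p=\lceil\log_2(d/\varepsilon)\rceil+10$. The input is a circuit of depth at most $h$, where $h\ge1$. It maps each $x\in2^{-p}\mathbb Z^d$ with $\|x\|\le4/\sqrt\varepsilon$ to a point of $2^{-p}\mathbb Z^d$ within $\sqrt\varepsilon/10$ of $\nabla f(x)$. Find $x$ with $\|\nabla f(x)\|^2\le\varepsilon$.

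The second is an explicit convex problem.

**Problem 2** (Nonnegative least squares). The input is a rational matrix $A$ with operator norm at most 1 and a rational vector $b$. The minimum of $\|Aw-b\|^2$ over $w\ge0$ is attained at a point of norm at most 1. Find $w\ge0$ whose value is within $\varepsilon$ of the minimum.

The *exponent* of a problem is the infimum of the $\beta\ge0$ for which an efficient algorithm solves it in depth $\tilde O(h\,\varepsilon^{-\beta})$. We set $h=1$ when the input contains no gradient circuit. Exact gradients are stochastic gradients of variance zero, so lower bounds on exponents also apply to stochastic methods.

## 4 Turning Computation into Learning

In the first reduction, each block of variables stores an encoded prefix of the computation. A correct prefix can be recognized in parallel, so the gradient is cheap to compute. A stationary point must contain the whole computation.

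**Lemma 2.** *With polynomial work and depth $\tilde O(1)$, a circuit of depth $D$ can be mapped to an instance of Problem 1 with*
$$h=\tilde O(1),\qquad 1/\varepsilon=O(D\log^2N).$$
*The circuit's output can be recovered from any solution within the same bounds.*

The convex case is harder. An approximate solution may mix inconsistent computations, and its errors must accumulate only additively from layer to layer.

**Lemma 3.** *An efficient algorithm of depth $\tilde O(1)$ maps a circuit of depth $D$ to rational $A,b$ with $\|A\|\le1$ and to an accuracy with*
$$1/\varepsilon=O(D^2\log^{16}N),$$
*such that:*

1. *If the circuit outputs 1, then $Aw=b$ for some $w\ge0$ with $\|w\|\le1$.*
2. *If the circuit outputs 0, then $\|Aw-b\|^2>\varepsilon$ for all $w\ge0$.*

The instance in Lemma 3 has quasi-polynomial size. Reaching polynomial size takes a different argument.

Consider a circuit with $n$ gates in topological order and true gate values $z^*\in\mathbb F_2^n$. For a candidate assignment $z\in\mathbb F_2^n$, let $e_i(z)$ indicate $z_i\ne z_i^*$. Let $v_j(z)$ indicate that $z$ violates the defining equation of gate $j$, and put $V=\sum_jv_j$. A *view* is a list of parities of $z$.

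**Lemma 4.** *Let $n=B^{B^2}$, where $B\ge16$ is a power of two. One can list $n^{O(1)}$ views in space $O(\log n)$, each with at most $89\log_2n$ parities and with every single coordinate among them, such that the following holds. For every circuit with $n$ gates and every $i$, the function*
$$3V-e_i$$
*is a sum of nonnegative functions, each determined by at most five views.*

The pointwise inequality $e_i\le V$ is obvious, because the first wrong gate is violated. But being the *first* wrong gate is not a local property. We replace it by two independent randomized searches for a wrong gate. If one search finds a wrong gate that is not violated, the other probably finds an earlier one. By symmetry, this cannot happen more than half of the time.

## 5 Applications

### 5.1 Gradient Descent and Acceleration

**Theorem 1.** *The exponent of Problem 1 is $\alpha$, and the exponent of Problem 2 is $\alpha/2$. Hence the two exponents are either $(1,\tfrac12)$ or $(0,0)$. Under Assumption 1 they are $(1,\tfrac12)$.*

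The first two statements are unconditional. For example, an efficient algorithm of depth $\tilde O(\varepsilon^{-0.49})$ for nonnegative least squares would give every problem in P an efficient algorithm of depth $O(N^{0.01})$. The theorem also shows that a complexity assumption is unavoidable, since either lower bound is equivalent to $\alpha=1$.

Combining Theorem 1 with (1) gives a statement about mixing times.

**Corollary 1.** *Suppose Assumption 1 holds, and fix $\delta>0$. No efficient algorithm, with any update rule and any communication protocol, solves Problem 1 with*
$$s\lceil T/t_{\rm mix}\rceil=\tilde O(h\,\varepsilon^{-1+\delta}),$$
*or solves Problem 2 with*
$$s\lceil T/t_{\rm mix}\rceil=\tilde O(\varepsilon^{-1/2+\delta}).$$

When a window takes about as long as one gradient evaluation, the number of mixing times required by the $t_{\rm mix}/T$ term of [1] therefore cannot be reduced by a polynomial factor. Methods with local steps can use fewer windows only by making the windows longer.

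### 5.2 Linear Classifiers and Matrix Games

We absorb each label into its example, so $w$ classifies $\xi$ correctly when $\langle\xi,w\rangle>0$.

**Theorem 2.** *A log-space algorithm maps a circuit with $n$ gates to rational examples $\xi_1,\dots,\xi_M\in\mathbb R^d$ of norm at most 1 and a margin $\gamma$, with $M,d,1/\gamma\le n^{O(1)}$, such that:*

1. *Some unit vector $w$ has $\langle\xi_i,w\rangle\ge\gamma$ for all $i$, and $|w_j|\ge\gamma$ for all $j\le n$.*
2. *Every $w$ that classifies all examples correctly has $\operatorname{sign}(w_j)=(-1)^{z_j^*}$ for all $j\le n$.*

Thus every separating hyperplane displays the entire computation in the signs of its weights.

**Corollary 2.** *The following polynomial-time problems are P-hard under log-space reductions, even when $1/\gamma$, $1/\lambda$ and $1/\varepsilon$ are written in unary.*

1. *Finding a separating halfspace for data with margin $\gamma$.*
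2. *Minimizing $\frac1M\sum_i\ell(\langle\xi_i,w\rangle)+\lambda\|w\|^2$ to within $\varepsilon$, where $\ell$ is the hinge loss or the logistic loss.*
3. *Approximating the value of a zero-sum game with payoffs in $[-1,1]$ to within $\varepsilon$.*

*None of them has a deterministic algorithm with polynomial work and polylogarithmic depth unless P = NC.*

## 6 Conclusion

Convergence analyses of parallel learning require polynomially many sequential stages. We showed that the exponents attained by gradient descent and Nesterov's method are optimal among all efficient parallel algorithms, unless every computation parallelizes. We also showed that standard convex learning problems are P-complete at inverse-polynomial accuracy.

These are worst-case results. The sharp convex bound uses quasi-polynomial dimension, and the polynomials in Theorem 2 have large degree. The exact exponents for the problems in Corollary 2 remain open.

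# Supplementary Material

Logarithms are in base 2. We use two standard facts.

- Computations in polylogarithmic space have efficient algorithms of polylogarithmic depth [33].
- Arithmetic, polynomial division, and solving linear systems over $\mathbb Q$ or a finite field of polynomial size have algorithms with polynomial work and polylogarithmic depth [34, 35].

For Lemmas 2 and 3 we put the circuit in *layered form*. It has layers $0,\dots,D$, each with $n=2^m$ gates, where $m\ge1$. Layer 0 consists of constants. Every other gate is a Boolean function of two gates in the preceding layer. All gates in layer $D$ equal the output.

To obtain this form, make one copy of the gate set for each time step and let each copy read from the previous one. Initialize the nonconstant gates to zero, and append a layer that copies the output. This increases $D$ by one. We may assume $n,D=O(N)$.

### Proof to Lemma 1

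Updating all gates in parallel for $D$ rounds shows that $\alpha\le1$.

Suppose an efficient evaluator $\mathcal A$ has depth $\tilde O(D^a)$. If it is randomized, reduce its error to $1/6$ by a constant number of parallel repetitions. Given an input, generate the circuit of $\mathcal A$, and hard-wire the input and fresh random bits into it. This takes depth $\tilde O(1)$.

The resulting circuit has size $2^{\tilde O(1)}$ and depth $\tilde O(D^a)$. Evaluate it with $\mathcal A$. This gives an efficient evaluator with depth $\tilde O(D^{a^2})$ and error at most $1/3$. Hence $\alpha\le\alpha^2$, so $\alpha\in\{0,1\}$. ∎

### Proof to Lemma 2

**Encoding.** Let $H=n(D+1)$. The *history* at time $t$ is the $H$-bit string that lists the values of layers $0,\dots,t$, followed by zeros.

Encode it with a Reed–Solomon code of dimension $H$ and length $3H$ over $\mathbb F_{2^\ell}$, where $\ell=\lceil\log 3H\rceil$. Berlekamp–Welch decoding corrects $H$ errors by solving a linear system and dividing two polynomials. Encoding and decoding therefore have depth $\tilde O(1)$.

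Write the codeword in binary, and replace its bits by $\pm(3H\ell)^{-1/2}$ to obtain a unit vector $u_t$. Put $\tau=1/(3\ell)$. If $\|x-u_t\|^2\le\tau$, then at most $H$ signs of $x$ are wrong, so the history can be decoded from $x$.

**Objective.** Let $\psi$ equal 1 on $[0,\tau/2]$ and 0 on $[\tau,\infty)$, with the continuously differentiable cubic interpolation in between. For blocks $x_1,\dots,x_D$, put $s_t=\|x_t-u_t\|^2$ and $s_0=0$. Define

$$f(x)=-\sum_{t=1}^D\frac{\psi(s_{t-1})}{1+s_t}+\sum_{t=1}^D(\|x_t\|-1)_+^2 .$$

Then $f(0)\le0$ and $f\ge-D$.

The map $x_t\mapsto\psi(s_t)$ has a gradient of norm $O(\tau^{-1/2})$ that is $O(1/\tau)$-Lipschitz. The map $x_t\mapsto1/(1+s_t)$ has bounded first and second derivatives. Each block occurs in at most two terms of the first sum. Hence $\nabla f$ is $L$-Lipschitz for $L=C/\tau$, with $C$ an absolute constant.

**The gradient is easy to compute.** In parallel for all $t$, decode the signs of $x_t$. Check, gate by gate, whether the result is the history at time $t$.

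- If it is, compute $u_t$. Also compute $u_{t+1}$ by evaluating one more layer.
- If it is not, then $s_t>\tau$, so the term containing $\psi(s_t)$ has zero gradient.

The vector $u_1$ can be computed directly. We therefore know every $u_t$ that occurs in a term with nonzero gradient, and can evaluate $\nabla f$ to the required precision in depth $\tilde O(1)$.

**Stationary points reveal the output.** Suppose $t$ is the first index with $s_t>\tau/2$, and let $\varrho=\sqrt{s_t}$. Differentiate in block $t$ along the unit vector $(x_t-u_t)/\varrho$.

We have $\psi(s_{t-1})=1$. The term containing $\psi(s_t)$ contributes a nonnegative amount, since $\psi$ is nonincreasing. The penalty is convex and vanishes at $u_t$, so it contributes at least its value divided by $\varrho$. Since $\|x_t\|\ge\varrho-1$,

$$\|\nabla f(x)\|\ge\frac{2\varrho}{(1+\varrho^2)^2}+\frac{(\varrho-2)_+^2}{\varrho}>\frac{\sqrt\tau}{100}.$$

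The first summand gives the last inequality when $\varrho\le3$. The second gives it when $\varrho>3$.

The function $x\mapsto f(\sqrt{D/L}\,x)/D$ satisfies the normalization of Problem 1. Let $\varepsilon$ be the largest power of two that is at most $\tau/(10^4LD)$. Then $1/\varepsilon=O(D\log^2N)$. Every solution corresponds to a point with $s_D\le\tau/2$, so the signs of its last block decode to the full computation. ∎

### Proof to Lemma 3

**Step 1: symbols and relations.** Choose a prime $q\in[8m,16m]$, and let $\mathbb F=\mathbb F_q$. Index each layer by $\{0,1\}^m$. Let $X_t:\mathbb F^m\to\mathbb F$ be the multilinear extension of the values in layer $t$.

Let $\Gamma_t(r,p,p',x,x')$ be the multilinear extension of the following predicate: gate $r$ of layer $t$ reads gates $p,p'$, and it outputs 1 on the values $x,x'$. For all $r\in\mathbb F^m$,

$$X_t(r)=\sum_{(p,p')\in\{0,1\}^{2m}}\Gamma_t\big(r,p,p',X_{t-1}(p),X_{t-1}(p')\big). \tag{2}$$

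Indeed, both sides are multilinear in $r$ and agree on Boolean $r$. The summand has degree at most two in each coordinate of $(p,p')$.

Introduce a formal *symbol* $[t,r]$ for each $0\le t\le D$ and $r\in\mathbb F^m$. Its *true value* is $X_t(r)$.

For $t\ge1$ and each string $u\in\mathbb F^i$ with $0\le i\le2m$, also introduce a symbol $[t,r,u]$. Its true value is the sum in (2) with the first $i$ coordinates of $(p,p')$ fixed to $u$. For empty $u$, this is the symbol $[t,r]$.

Impose the following relations.

- **(R1)** For $|u|<2m$: $[t,r,u]=[t,r,u0]+[t,r,u1]$.
- **(R2)** For $|u|<2m$ and $c\in\mathbb F$: $[t,r,uc]$ is the value at $c$ of the polynomial of degree at most two whose values at $0,1,2$ are $[t,r,u0],[t,r,u1],[t,r,u2]$.
- **(R3)** For $u=(p,p')\in\mathbb F^{2m}$: $[t,r,u]=\Gamma_t(r,p,p',[t-1,p],[t-1,p'])$.
- **(R4)** $[0,r]=X_0(r)$.
- **(R5)** $[D,r]=1$.

These relations can be listed in polylogarithmic space without evaluating the circuit. The true values satisfy (R1)–(R4). They satisfy (R5) exactly when the output is 1.

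For $|u|<2m$, let $T(t,r,u)$ consist of $[t,r,u]$ and the three symbols $[t,r,u0],[t,r,u1],[t,r,u2]$. For $|u|=2m$, let it consist of the symbols in (R3).

**Step 2: an affine space.** Put $k=\lceil3\log(2D)\rceil$ and $K=2k+4$. An *atom* $G$ is an assignment of field values to a set $S$ of at most $K$ symbols. We identify it with its indicator function.

Introduce a real variable $y(G)$ for each atom. Let $\mathcal L$ be the set of solutions of the following equations:

- $y(\emptyset)=1$.
- $y(G)=\sum_{c\in\mathbb F}y(G\cup\{x\mapsto c\})$ whenever $|S|<K$ and $x\notin S$.
- $y(G)=0$ whenever $G$ assigns all symbols of a relation and violates it.

There are $2^{\tilde O(1)}$ variables and equations.

For $y\in\mathcal L$ and a function $\varphi$ of the symbols in $S$, define $y(\varphi)=\sum_{G\in\mathbb F^S}\varphi(G)y(G)$. By the second family of equations, this value is unchanged when $S$ is enlarged to any set of size at most $K$.

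The entries of $y$ may be negative. Define
$$\nu(S)=\max_{G\in\mathbb F^S}\max\{-y(G),0\}.$$

We will use the following estimate. Let $G$ be an atom on $S$ with $|S|\le2k$. Let $\varphi$ be a function of a set $T$ of at most four symbols. Suppose $\varphi\in[0,1]$ on all assignments that satisfy the relations contained in $T$. Then

$$y(G\varphi)\ge-q^4\,\nu(S\cup T), \tag{3}$$

because $G$ has at most $q^4$ extensions to $S\cup T$.

For the analysis, write $\mathrm W[x]$ for the indicator that symbol $x$ differs from its true value, and $\mathrm R[x]=1-\mathrm W[x]$.

**Step 3: a wrong symbol implies many wrong symbols one layer earlier.** Let $G$ be an atom on $S$, with $|S|<2k$, that gives a wrong value to $[t,r]$ for some $t\ge1$. Put
$$g_i=\mathbb E_{u\in\mathbb F^i}\,y(G\,\mathrm W[t,r,u]),\qquad\text{so that } g_0=y(G).$$

Fix $u$ with $|u|<2m$. An assignment to $T(t,r,u)$ determines a polynomial through (R2). Let $\pi$ be the fraction of $c\in\mathbb F$ at which this polynomial differs from the true one. The equations of $\mathcal L$ for (R2) give
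$$\mathbb E_c\,y(G\,\mathrm W[t,r,uc])=y(G\pi).$$

If (R1) holds and $[t,r,u]$ is wrong, then the two polynomials are different, so $\pi\ge1-2/q$. Apply (3) to $\varphi=\pi-(1-2/q)\mathrm W[t,r,u]$ and average over $u$:

$$g_{i+1}\ge(1-2/q)\,g_i-q^4\,\mathbb E_{u\in\mathbb F^i}\,\nu(S\cup T(t,r,u)).$$

For $u=(p,p')\in\mathbb F^{2m}$, apply (3) to
$$\varphi=\tfrac12\big(\mathrm W[t-1,p]+\mathrm W[t-1,p']-\mathrm W[t,r,u]\big),$$
which lies in $[0,1]$ under (R3). Both $p$ and $p'$ are uniform when $u$ is uniform.

Set $\theta=\frac12(1-2/q)^{2m}\ge\frac14$. Combining these inequalities gives

$$\mathbb E_p\,y(G\,\mathrm R[t-1,p])\le(1-\theta)\,y(G)+q^4\sum_{i=0}^{2m}\mathbb E_{u\in\mathbb F^i}\,\nu(S\cup T(t,r,u)). \tag{4}$$

**Step 4: errors accumulate additively.** Draw $r_1,\dots,r_k,p_1,\dots,p_k\in\mathbb F^m$ and $u\in\mathbb F^{2m}$ independently and uniformly. Define
$$a_t=\mathbb E\,y\Big(\prod_{j\le k}\mathrm R[t,r_j]\Big).$$

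Fix $t\ge1$. Write $R=\prod_{j\le k}\mathrm R[t,r_j]$ and $P_l=\prod_{j\le l}\mathrm R[t-1,p_j]$. For $1\le j\le k$, $0\le l\le k$ and $0\le i\le2m$, let

$$S_{t,j,l,-1}=\{[t,r_1],\dots,[t,r_j]\}\cup\{[t-1,p_1],\dots,[t-1,p_l]\},$$
$$S_{t,j,l,i}=S_{t,j,l,-1}\cup T(t,r_j,u_{\le i}).$$

Decompose $1-R$ according to the first wrong position $j$ and the value at that position. For each $j$ this gives at most $q$ atoms $G$.

Each product $GP_l$ is either zero or an atom that gives a wrong value to $[t,r_j]$. We may therefore apply (4) successively for $l=0,\dots,k-1$. With $\eta=(1-\theta)^k\le1/(2D)$, summing over the atoms $G$ yields

$$\mathbb E\,y((1-R)P_k)\le\eta(1-a_t)+q^5\sum_{j,l}\sum_{i\ge0}\mathbb E\,\nu(S_{t,j,l,i}).$$

In the same way, $R(1-P_k)$ is a sum of at most $q$ atoms on each set $S_{t,k,l,-1}$. Hence

$$\mathbb E\,y(RP_k)\le a_t+q\sum_l\mathbb E\,\nu(S_{t,k,l,-1}).$$

The two left sides add up to $a_{t-1}$. Therefore

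$$(1-\eta)(1-a_t)\le(1-a_{t-1})+q^5\sum_{j,l,i}\mathbb E\,\nu(S_{t,j,l,i}). \tag{5}$$

Let $\mu_0$ be the distribution of $S_{t,j,l,i}$ when the four indices are also chosen uniformly. It does not depend on the true values. Put
$$\Lambda=q^5k(k+1)(2m+2)=O(\log^8N).$$

Relation (R4) gives $a_0=1$. If the circuit outputs 0, then (R5) gives $a_D=0$. Iterating (5) and using $(1-\eta)^D\ge\frac12$, we conclude that in this case

$$\mathbb E_{S\sim\mu_0}\,\nu(S)\ge\frac1{2D\Lambda}\qquad\text{for every }y\in\mathcal L. \tag{6}$$

**Step 5: the least squares instance.** If $\mathcal L$ is empty, the circuit outputs 0, and we return the scalar instance $A=0$, $b=1$.

Otherwise, let $U$ be the number of sets of at most $K$ symbols. Let $\mu(S)$ be the largest integer power of 4 that is at most $(\mu_0(S)+1/U)/2$. Then $\sum_S\mu(S)\le1$ and $\mu(S)\ge\mu_0(S)/8$.

Multiply the coordinate of each atom on $S$ by the rational number $\sqrt{\mu(S)}$. Let $\mathcal L'$ be the image of $\mathcal L$. Let $A$ be the orthogonal projection onto the complement of the direction space of $\mathcal L'$. Let $b$ be the point of $\mathcal L'$ nearest the origin. Then
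$$\|Aw-b\|=\operatorname{dist}(w,\mathcal L').$$

The weights and equations are computable in polylogarithmic space. We obtain $A$ and $b$ from them by rational linear algebra. The reduction is therefore efficient and has depth $\tilde O(1)$.

If the circuit outputs 1, let $y(G)$ indicate that $G$ agrees with the true values. Its image lies in $\mathcal L'$, is nonnegative, and has squared norm $\sum_S\mu(S)\le1$.

If the circuit outputs 0, take any $w\ge0$. Let $y\in\mathcal L$ correspond to the point of $\mathcal L'$ nearest $w$. By (6) and Jensen's inequality,

$$\|Aw-b\|^2\ge\sum_S\mu(S)\nu(S)^2\ge\frac18\big(\mathbb E_{\mu_0}\nu\big)^2\ge\frac1{32D^2\Lambda^2}.$$

Take $\varepsilon$ to be the largest power of two that is at most $1/(64D^2\Lambda^2)$. ∎

### Proof to Lemma 4

Write $B=2^s$ and $m=B^2$, so that $n=B^m$ and $\log n=sm$. Regard $e=z+z^*$ as a vector over $\mathbb F_2$. A list of parities of $e$ determines the same functions as the corresponding list of parities of $z$. We may therefore describe the views in terms of $e$.

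**Step 1: a search among $B$ blocks.** Given $\sigma_1,\dots,\sigma_B\in\mathbb F_2^{4s}$, we look for the first nonzero block.

Start with $c=B+1$ and weights $w_1=\dots=w_B=1$. Repeat the following $Q=44s$ times, stopping early if $c=1$.

1. Put $W=\sum_{i<c}w_i$. Take the least $k$ with $\sum_{i\le k}w_i\ge W/2$.
2. Query two fresh uniformly random parities of $(\sigma_1,\dots,\sigma_k,0,\dots,0)$.
3. If either answer is 1, set $c=k$. Otherwise halve $w_1,\dots,w_k$.

Return $c$, where $B+1$ means "none". Let $\rho$ denote the $8sBQ=O(\log n)$ random bits.

If all blocks are zero, the search returns "none". Otherwise let $i^*$ be the first nonzero block. We always have $c\ge i^*$.

Each round multiplies $W$ by at most $3/4$. So if the search ends with $c>i^*$, then $w_{i^*}\le B(3/4)^Q$. On the other hand, each round halves $w_{i^*}$ with conditional probability at most $1/4$, so $\mathbb E[1/w_{i^*}]\le(5/4)^Q$. By Markov's inequality and $(15/16)^{11}<1/2$, the search fails with probability at most

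$$B(15/16)^Q\le B^{-3}. \tag{7}$$

**Step 2: a search among all gates.** Place the gates, in order, at the leaves of a complete $B$-ary tree of height $m$. Choose $r_1,\dots,r_m$ uniformly from the field with $B^4$ elements.

Give gate $i$ the label $\sigma_i=e_i$. Give a node at height $h$ the label
$$\sum_{c=1}^Br_h^{\,c-1}\sigma_{\text{child }c}.$$
For fixed $r$, every bit of a label is a parity of the coordinates of $e$ below that node.

For a seed $\omega=(r,\rho)$, define the following parity decision tree.

1. Starting at the root, apply Step 1 to the labels of the children and move to the returned child. Use the same $\rho$ at every node. Stop at a gate, or when the answer is "none".
2. If no query has returned 1, output $J_\omega=\infty$.
3. Otherwise, among the queries that returned 1, take one whose support has the smallest maximum index. Bisect it with $\log n$ further parity queries, always keeping a half of odd parity. Output the resulting index as $J_\omega$.

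Whenever $J_\omega$ is finite, $e_{J_\omega}=1$. The decision tree has depth at most $2Qm+\log n=89\log n$, and there are $n^{O(1)}$ seeds.

For a complete answer sequence $\lambda$ of this tree, let $1_\lambda$ be its indicator. For each seed, $\sum_\lambda1_\lambda=1$.

**Step 3: the views.** We use three kinds of views:

- a single coordinate;
- the queries along one answer sequence, for one seed;
- the $4sB$ bits of the labels of the children of one node, for one choice of $r$.

Each view has a name of $O(\log n)$ bits. From the name, any coefficient of any of its parities can be computed in space $O(\log n)$. To do so, replay the search with the given answers, and note that the coefficient of $e_i$ in a label is a product of powers of the $r_h$. The family does not depend on the circuit.

Write $f\preceq_kg$ if $g-f$ is a sum of nonnegative functions, each determined by at most $k$ views. Such inequalities can be added and averaged. Multiplying by a nonnegative function of $l$ views replaces $k$ by $k+l$.

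**Step 4: the search is correct, with a local proof.** We claim that for every $i$,

$$e_i\,\mathbb E_\omega1[J_\omega\le i]\ \succeq_3\ \tfrac78e_i. \tag{8}$$

Let $u_0=i,u_1,\dots,u_m$ be the path from gate $i$ to the root. Define three families of indicators.

- $N_h$ indicates that the label of $u_h$ is nonzero. In particular $N_0=e_i$.
- $C_h=N_{h-1}(1-N_h)$ indicates a cancellation at $u_h$.
- $M_h$ indicates that Step 1 fails on the children of $u_h$.

Fix $r_1,\dots,r_{h-1}$. For every $r_h$ and $\rho$, both $C_h$ and $M_h$ are then functions of one fixed view, namely the labels of the children of $u_h$.

A nonzero polynomial of degree less than $B$ vanishes on at most a $B^{-3}$ fraction of the field. Together with (7), this gives $\mathbb E_{r_h,\rho}(C_h+M_h)\preceq_12B^{-3}$. Put $Y_\omega=\sum_h(C_h+M_h)$. Then

$$\mathbb E_\omega Y_\omega\preceq_1 2/B\le\tfrac18. \tag{9}$$

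Now fix $\omega$ and an answer sequence $\lambda$ with $1_\lambda\not\equiv0$ and output greater than $i$.

If the descent had reached $i$, or had left the path of $i$ toward the left, some query supported in $\{1,\dots,i\}$ would have returned 1. The output would then be at most $i$. So at some node $u_h$, determined by $\lambda$, the search returned either "none" or a child to the right of $u_{h-1}$. Consequently
$$1_\lambda N_{h-1}\preceq_2 1_\lambda M_h.$$

Also $N_{t-1}\preceq_1N_t+C_t$ for every $t$. Summing over $1\le t<h$ and multiplying by $1_\lambda$ gives $1_\lambda e_i\preceq_21_\lambda Y_\omega$.

For every other answer sequence, use $0\preceq_21_\lambda Y_\omega$. Sum over $\lambda$ and multiply by $e_i$ to obtain
$$e_i1[J_\omega>i]\preceq_3e_iY_\omega.$$
Averaging over $\omega$ and applying (9) proves (8).

**Step 5: two searches.** For independent seeds $\omega,\omega'$, define

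$$F=\mathbb E_\omega1[J_\omega<\infty],\qquad Z=\mathbb E_{\omega,\omega'}1[J_{\omega'}<J_\omega<\infty],\qquad L_j=\mathbb E_{\omega'}1[J_{\omega'}<j].$$

The function
$$1[J_\omega<\infty]-1[J_{\omega'}<J_\omega<\infty]-1[J_\omega<J_{\omega'}<\infty]$$
is a sum of products $1_\lambda1_{\lambda'}$. By symmetry of the two seeds, its average is $F-2Z$. Hence

$$2Z\preceq_2F. \tag{10}$$

Suppose gate $j$ has predecessors $p,p'<j$. Let $E_j=e_p+(1-e_p)e_{p'}$, which indicates that a predecessor is wrong. For a constant gate, let $E_j=0$.

By (8), $e_pL_j\succeq_3\frac78e_p$, and the same holds for $p'$. Therefore
$$L_j\succeq_3E_jL_j\succeq_4\tfrac78E_j.$$

If $\lambda$ has output $j$, then $e_j=1$ wherever $1_\lambda=1$. A wrong gate is violated or has a wrong predecessor. Thus $1_\lambda E_j\succeq_41_\lambda(1-v_j)$, and

$$1_\lambda L_j\succeq_5\tfrac78\,1_\lambda(1-v_j).$$

Sum this over the answer sequences with finite output, and average over $\omega$. Since $v_j1[J_\omega=j]\preceq_4v_j$, we obtain
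$$Z\succeq_5\tfrac78(F-V).$$

Together with (10), this gives $F\preceq_5\frac73V$. Finally, (8) gives $\frac78e_i\preceq_3e_iF\preceq_2F$. Hence
$$e_i\preceq_5\tfrac83V\preceq_33V.$$
∎

### Proof to Theorem 1

**Lower bounds.** Suppose an efficient algorithm solves Problem 1 in depth $\tilde O(h\varepsilon^{-\beta})$. By Lemma 2, it evaluates circuits in depth $\tilde O(D^\beta)$. Hence $\beta\ge\alpha$.

Suppose an efficient algorithm solves Problem 2 in depth $\tilde O(\varepsilon^{-\beta})$. Run it on the instance of Lemma 3. Accept if its output satisfies $w\ge0$ and $\|Aw-b\|^2\le\varepsilon$.

If the circuit outputs 1, the instance is valid and has minimum zero, so we accept whenever the algorithm succeeds. If the circuit outputs 0, we never accept. The instance has size $2^{\tilde O(1)}$, so this evaluator is efficient and has depth $\tilde O(D^{2\beta})$. Hence $\beta\ge\alpha/2$.

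**Upper bounds.** For Problem 1, start at zero and update $x\leftarrow x-g$, where $g$ is the reported gradient. Stop when $\|g\|\le0.8\sqrt\varepsilon$. The final point is a solution.

Each earlier step decreases $f$ by at least
$$\tfrac12\|g\|^2-0.1\sqrt\varepsilon\,\|g\|\ge\tfrac38\|g\|^2.$$
So there are at most $5/\varepsilon$ steps. By Cauchy–Schwarz, all iterates have norm at most $4/\sqrt\varepsilon$. This gives a circuit of depth $\tilde O(h/\varepsilon)$.

For Problem 2, use the accelerated projected gradient method with rational momentum coefficients. After $k$ steps from zero, its error is at most $4/(k+1)^2$ [36]. Exact arithmetic with a common denominator keeps all bit lengths polynomial. This gives a circuit of depth $\tilde O(\varepsilon^{-1/2})$.

These circuits prove the upper bounds when $\alpha=1$. When $\alpha=0$, apply an evaluator of depth $\tilde O(D^a)$ to each of their output bits in parallel, for arbitrarily small $a>0$. In the randomized case, use $O(\log N)$ parallel repetitions for each bit. Both exponents are then zero. Lemma 1 completes the proof. ∎

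### Proof to Theorem 2

Add constant gates until $n$ has the form required by Lemma 4. Consecutive admissible values of $\log n$ differ by a factor of at most five, so this increases $n$ only polynomially.

For a parity $S$, let $\chi_S(z)=(-1)^{\langle S,z\rangle}$. The features are the distinct parities that lie in the span of some five views. Their number is $d=n^{O(1)}$. They include the zero parity and the single coordinates, whose weights we denote by $w_0$ and $w_1,\dots,w_n$.

For a function $\varphi=\sum_S\hat\varphi(S)\chi_S$ supported on these features, put $E_w[\varphi]=\langle\hat\varphi,w\rangle$. The examples are the Fourier coefficient vectors of:

- every nonzero indicator function $g$ of an assignment to five views, with repeated views allowed;
- the single function $(\frac18-V)/n$.

They have norm at most 1 by Parseval's identity.

Each $g$ is a product of at most $445\log n$ factors $(1\pm\chi_S)/2$. We can expand this product and compare parities bit by bit in logarithmic space. Each $v_j$ depends on at most three coordinates. So all examples can be generated in logarithmic space. Every nonzero $g$ has mean at least $n^{-445}$.

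**Margin.** Put $\theta=1/(8n)$ and
$$w^*_S=(1-\theta)\chi_S(z^*)+\theta\,1[S=0].$$
Then $E_{w^*}[\varphi]=(1-\theta)\varphi(z^*)+\theta\,\mathbb E_z\varphi(z)$, where $z$ is uniform.

It follows that $E_{w^*}[g]\ge\theta n^{-445}$. Since $V(z^*)=0$ and $\mathbb E_zV=n/2$, the last example has inner product $1/(16n)$ with $w^*$. Also $|w_j^*|=1-\theta$ and $\|w^*\|\le\sqrt d$. Normalizing $w^*$ proves the first claim with $\gamma=n^{-446}/(8d)$.

**Decoding.** Suppose $w$ classifies every example correctly. Each nonnegative function of five views is a nonnegative combination of the indicators $g$. So $E_w$ is nonnegative on all such functions, and $w_0=E_w[1]>0$.

Lemma 4 and the last example give
$$\tfrac12\big(w_0-(-1)^{z_j^*}w_j\big)=E_w[e_j]\le3E_w[V]<\tfrac38w_0 .$$
Hence $(-1)^{z_j^*}w_j>w_0/4>0$. ∎

### Proof to Corollary 2

Circuit evaluation is P-complete [16], so the first item follows from Theorem 2.

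For the second item, both losses are nonnegative. They satisfy $\ell(t)\le1/t$ for $t>0$ and $\ell(t)>1/2$ for $t\le0$.

Put $R=8M/\gamma$. Let $\lambda=\varepsilon$ be the largest power of two that is at most $1/(8MR^2)$. Scaling the unit separator by $R$ gives objective value at most $1/(4M)$. Every $\varepsilon$-minimizer therefore has value below $1/(2M)$. It must classify all examples correctly, so it reveals the output.

For the third item, append the example whose inner product with $w$ is $-w_o$, where $o$ is the output gate. Consider the game in which the maximizing player chooses a signed coordinate vector and the minimizing player chooses an example. The payoff is their inner product. The value of this game is
$$\max_{\|w\|_1\le1}\ \min_i\,\langle\xi_i,w\rangle .$$

By Theorem 2, the value is at least $\gamma/\sqrt d$ if the circuit outputs 1, and it is zero otherwise. Accuracy $\gamma/(4d)$ distinguishes the two cases. ∎
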